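# Gaussian Rates and the Critical Dimension for Knowledge Transfer in High-Dimensional Time Dependent Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Jia and Guo studied transfer learning for sparse time series regression under functional dependence. With finitely many moments, their error bounds grow polynomially in the dimension $p$. We show that this loss is avoidable. Under weaker assumptions, a two-step weighted Lasso attains the rates known for independent Gaussian data. A debiased version with bounded weights is asymptotically normal under correspondingly weaker rate conditions. Dependence remains only as a limit on the size of the model, which we determine up to logarithmic factors. With $\iota$ moments, dependence decay exponent $\alpha$, sparsity $s_0$ and $n_{\mathcal A}$ auxiliary observations, the limit is $s_0^{1/2-1/\iota}p^{1/\iota}\asymp n_{\mathcal A}^{\alpha+1/2}$. A subset-search variant reaches this limit for every $\alpha>0$, and no estimator retains the Gaussian rates beyond it. We also show that dependence can rule out root-$n_0$ inference from $n_0$ target observations even when the auxiliary samples are unlimited.

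**Key words and phrases:** debiased estimator; functional dependence; heavy tails; minimax lower bound; transfer learning

## 1. Introduction

A short time series of interest often comes with longer series from related regions, firms or sensors. These series typically have many covariates, heavy tails and slowly decaying dependence. It is therefore useful to know how much of the benefit of borrowing information survives outside the independent Gaussian model.

For a single series, Basu and Michailidis (2015) obtained the usual Lasso rates for Gaussian processes. Halder and Michailidis (2022) analysed robust estimators under Markov drift or (sub)geometric mixing conditions. Under the functional dependence of Wu (2005) with finite moments, the bounds of Wu and Wu (2016), Han and Tsay (2020) and Chernozhukov et al. (2021) rest on Nagaev-type inequalities. They contain terms that are, in general, polynomial in $p$.

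Three further lines of work bear on our problem.

1. For independent data, Bastani (2021) proposed a two-step transfer estimator, and Li et al. (2022) and Tian and Feng (2023) established minimax rates. He et al. (2024) and Li et al. (2024) gave methods that tolerate different covariance matrices across studies.

2. Heavy tails in independent data can be handled by data-driven penalty loadings (Belloni et al., 2012) and one-sided bounds on the design (Oliveira, 2016; Lecué and Mendelson, 2017). Kock et al. (2024) carried such loadings over to autoregressions with sub-Weibull innovations. Voltarelli and Oliveira (2026) relaxed the tail conditions for debiasing.

3. The closest work is Liu, Jia and Guo (in press), henceforth LJG. Their Theorem 1 bounds the prediction and $\ell_1$ errors of a transfer estimator by multiples of
$$s_0\lambda_w^2+\lambda_\delta C_\Sigma h+(C_\Sigma h)^2\quad\text{and}\quad s_0\lambda_w+(C_\Sigma h)^2/\lambda_\delta+C_\Sigma h. \tag{1.1}$$
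Here $h$ bounds the source–target contrast and $C_\Sigma\ge1$ measures covariance heterogeneity. The levels $\lambda_w,\lambda_\delta$ contain powers of $p$ under finite moments, and extra powers of $\log p$ under exponential moments.

These results leave open whether the polynomial terms belong to the problem or to the method. We settle this in the model of LJG, where the errors are independent of the covariates. First, we replace (1.1) by
$$R_2=\frac{s_0\log p}{n_{\mathcal A}}+\min\Big\{h\sqrt{\frac{\log p}{n_0}},\,h^2\Big\}\quad\text{and}\quad R_1=s_0\sqrt{\frac{\log p}{n_{\mathcal A}}}+h. \tag{1.2}$$
No condition links $s_0$, $p$ or $h$ to the target sample size. LJG obtain $R_2$ only for Gaussian linear processes. Second, we construct a debiased estimator with a smaller remainder. Third, we find the range of $(s_0,p)$ in which (1.2) is attainable, and we prove a lower bound for inference.

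Section 2 describes the model and the procedure. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material below.

We use the following notation. The $\ell_r$ norm of a vector is $|v|_r$, and $\|Y\|_r=(\mathrm E|Y|^r)^{1/r}$. The $j$th column of $X$ is $X_j$. For a vector $y$ of any length $n$, put
$$\langle y\rangle_r=\Big(\frac1n\sum_t|y_t|^r\Big)^{1/r},\qquad \Psi(y)=\frac1n\sum_t(|y_t|\wedge1),\qquad \bar n=\frac n{\log p}.$$
The function $\Psi$ is subadditive, and $\Psi(y)\le\langle y\rangle_1$. Positive constants $c,C$ may change between occurrences. They depend only on the number of studies, the tuning constants and the constants in the conditions.

## 2. Model and Method

### 2.1 Linear model with auxiliary samples

We observe
$$y^{(k)}=X^{(k)}w^{(k)}+\epsilon^{(k)},\qquad X^{(k)}\in\mathbb R^{n_k\times p},\quad k=0,\dots,M.$$
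The target coefficient $\beta^*=w^{(0)}$ has at most $s_0$ nonzero entries, where $1\le s_0\le p$. As in Theorems 1–3 of LJG, $M$ is fixed and the set $\mathcal A_h=\{k\ge1:|\beta^*-w^{(k)}|_1\le h\}$ is known. We assume $n_{\mathcal A}=\sum_{k\in\mathcal A_h}n_k\ge n_0$.

### 2.2 Dependence measures for $\epsilon$ and $X$

In each study the rows form a centred process $x_t=F(\dots,\eta_{t-1},\eta_t)$ with i.i.d. innovations. Let $x_i'$ be $x_i$ with $\eta_0$ replaced by an independent copy. Define
$$\phi_{i,\iota}=\sup_{|v|_2=1}\|v^\top(x_i-x_i')\|_\iota,\qquad \Phi_{m,\iota}=\sum_{i\ge m}\phi_{i,\iota},\qquad \|x\|_{\iota,\alpha}=\sup_{m\ge0}(m+1)^\alpha\Phi_{m,\iota}.$$
The centred errors have the same form with their own innovations. Their counterparts of $\Phi_{m,\iota}$ and $\|x\|_{\iota,\alpha}$ are written $\Delta_{m,q}$ and $\|\epsilon\|_{q,\alpha_e}$.

### 2.3 Inference via weighted and debiased estimators

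Fix $r>2$. For a design $X$, define
$$\omega_j=1\vee\langle X_j\rangle_r,\qquad |u|_\omega=\sum_j\omega_j|u_j|.$$
Each step below uses the loadings of its own design.

**Algorithm 1: Weighted transfer and debiasing**

*Input:* the data, a coordinate $j$, constants $C_\lambda,C_f$, and the level $d(n_0)$ of Section 3.1.

*Output:* $\widehat\beta$ and $\widehat\beta_j^{\rm db}$.

*Step 1.* Let $k\in\mathcal A_h$ have the largest sample size, denoted $N$. With $\lambda=C_\lambda\sqrt{\log p/N}$, compute
$$\widehat w\in\arg\min_b\ \tfrac12\langle y^{(k)}-X^{(k)}b\rangle_2^2+\lambda|b|_\omega .$$

*Step 2.* With $\lambda_0=C_\lambda\sqrt{\log p/n_0}$, set $\widehat\beta=\widehat w+\widehat\delta$, where
$$\widehat\delta\in\arg\min_b\ \tfrac12\langle y^{(0)}-X^{(0)}(\widehat w+b)\rangle_2^2+\lambda_0|b|_\omega .$$

*Step 3.* Let $f\in\mathbb R^{n_0}$ minimise $|f|_2$ subject to
$$|f|_\infty\le C_f,\qquad |n_0^{-1}f^\top X_i^{(0)}-\mathbb I\{i=j\}|\le C_f\,\omega_i/\sqrt{d(n_0)}\quad(1\le i\le p), \tag{2.1}$$
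with $f=0$ if this is infeasible. Set $\widehat\beta_j^{\rm db}=\widehat\beta_j+n_0^{-1}f^\top(y^{(0)}-X^{(0)}\widehat\beta)$.

All three problems are convex. Using only the longest source costs at most the fixed factor $M$, and this elementary choice is what removes $C_\Sigma$. Step 3 follows Javanmard and Montanari (2014) and the balancing weights of Athey et al. (2018). The duality that shows its feasibility is also familiar; see Armstrong et al. (2020).

To reach the largest possible models, we also use a nonconvex first step. Choose constants $c_0,C_0$ such that, in every study,
$$\mathrm E(|v^\top x_t|\wedge1)\ge2c_0|v|_2,\qquad \|v^\top x_t\|_2\le C_0|v|_2/2\qquad(|v|_2\le1).$$
They exist under the conditions below by the Paley–Zygmund inequality. Put $\gamma=c_0/6$. Call a set $S$ *regular* for a matrix $X$ if
$$c_0|v|_2-\gamma\le\Psi(Xv)\le C_0|v|_2+\gamma\quad\text{whenever }\operatorname{supp}(v)\subset S,\ |v|_2\le1. \tag{2.2}$$

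*Step 1′.* Fix constants $L,C_1$ and let $m=\lfloor N/(2L)\rfloor$. For $1\le b\le L$, let $X_{(b)}$ consist of rows $(2b-1)m+1,\dots,2bm$ of $X^{(k)}$. Call $S$ *admissible* if $|S|\le2s_0$, $\sum_{i\in S}\omega_i^2\le C_1s_0$, and $S$ is regular for every $X_{(b)}$. Let $\widehat w$ be the least squares estimator over vectors supported in an admissible set.

## 3. Theoretical results

### 3.1 Properties of $\widehat\beta$ and $\widehat\beta^{\rm db}$

**Condition 1.** In every study the eigenvalues of $\mathrm E x_tx_t^\top$ lie between two positive constants.

**Condition 2.** The studies are independent. Within each, the errors are independent of the covariates.

**Condition 3.** In every study $\Delta_{0,q}\le C$ for a fixed $q>2$, and one of the following holds.

(i) $\|x\|_{\iota,\alpha}\le C$ for fixed $\alpha>0$ and $\iota>2$ with $1/\iota+1/q<1/2$.

(ii) $\Phi_{0,\iota}\le C\iota^\varrho$ for all $\iota\ge2$, with a fixed $\varrho\ge0$.

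We take $r>2q/(q-2)$, with $r<\iota$ in case (i). In case (i), define
$$\kappa=\frac12-\frac1\iota,\qquad D(n)=\frac{\bar n^{\alpha+1/2}}{p^{1/\iota}(\log p)^3},\qquad d^*(n)=\bar n\wedge D(n)^{1/\kappa},\qquad d(n)=\bar n\wedge D(n)^{1/(\kappa\vee\alpha)}.$$
Thus $d=d^*$ when $\alpha\le\kappa$. In case (ii), let $d(n)=n/(\log p)^{2+2\varrho}$.

Write $\pi_n=n^{-c}+(\log p)^{-c}$. If also $\|\epsilon\|_{q,\alpha_e}\le C$ for some $\alpha_e>0$, one may take $\pi_n=n^{-c}+(\log p)^{-1}$ throughout.

**Theorem 1.** *Let Conditions 1–3 hold, with $C_\lambda,C_1,L$ sufficiently large and $c$ sufficiently small. Suppose that either*

*(a) $s_0\le c\,d(n_{\mathcal A})$ and Step 1 is used, or*

*(b) case (i) holds, $s_0\le c\,d^*(n_{\mathcal A})$, and Step 1′ is used.*

*Then, with probability at least $1-C\pi_{n_0}$,*
$$\frac1{n_0}|X^{(0)}(\widehat\beta-\beta^*)|_2^2\le CR_2,\qquad |\widehat\beta-\beta^*|_1\le CR_1,\qquad |\widehat\beta-\beta^*|_2^2\le C\Big\{R_2+\frac{R_1^2}{d(n_0)}\Big\}.$$

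If $s_0\le d(n_0)$ and $h\le s_0\sqrt{\log p/n_0}$, the last bound is of order $R_2$. This is the minimax rate for independent Gaussian data in Li et al. (2022).

**Remark 1.** The hypotheses of LJG's Theorem 1 imply (a). They assume $s_0\lambda_X^0\le c$. In case (i), both their $\lambda_X^0$ and their $\lambda_\delta$ are at least a multiple of
$$\bar n_0^{-1/2}\vee p^{2/\iota}n_0^{-\min(1-2/\iota,\ \alpha+1/2)}.$$
On the other hand, $1\wedge d(n)^{-1/2}$ is at most $\bar n^{-1/2}\vee D(n)^{-1}$ for $\alpha\le1/2$, and at most $\bar n^{-1/2}\vee\{p^{1/\iota}(\log p)^3/\bar n\}$ for $\alpha>1/2$. Hence
$$1\wedge d(n_0)^{-1/2}\le C(\lambda_\delta\wedge\lambda_X^0), \tag{3.1}$$
so their assumption forces $s_0^2\le c\,d(n_0)$.

In case (ii) both levels are at least of order $(\log p)^{1/2+2\varrho}/\sqrt{n_0}$, which gives (3.1) when $\varrho\ge1/2$. Smaller $\varrho$ cannot occur as $p\to\infty$, because averaging over the unit sphere gives $\Phi_{0,p}\ge\sup_{|v|_2=1}\|v^\top x_t\|_p\ge c\sqrt p$.

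Under their assumptions in case (i), our failure probability is $O(1/\log p)$, as is theirs. In case (ii), ours tends to zero more slowly than their $p^{-2}$.

For example, let $\iota=q=8$ and $\alpha=1$, and ignore logarithms. LJG require $p\lesssim n_0^{3/2}$ and $s_0\lesssim n_0^{1/2}$. Theorem 1(a) allows $s_0\lesssim n_{\mathcal A}$ for all $p\lesssim n_{\mathcal A}^4$. For bounded $s_0$ it allows $p\lesssim n_{\mathcal A}^{12}$, and Section 4 shows that the exponent 12 is optimal.

Inference also requires nondegenerate errors.

**Condition 4.** The law of the target error process is fixed, and its spectral density is bounded away from zero.

LJG do not list this condition, but a lower bound on the asymptotic variance needs some assumption of this kind. We use the spectral bound only for that purpose.

**Theorem 2.** *Assume the conditions of Theorem 1 and Condition 4. Let $n_0,p\to\infty$, let $C_f$ be sufficiently large, and let $d(n_0)$ exceed a sufficiently large constant. Put $\sigma_j^2=n_0^{-1}f^\top\mathrm{Cov}(\epsilon^{(0)})f$. Then*
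$$\sqrt{n_0}(\widehat\beta_j^{\rm db}-\beta_j^*)=\sigma_jV_j+\Lambda_j,\qquad V_j\xrightarrow{D}N(0,1).$$
*With probability at least $1-C\pi_{n_0}$, we have $c\le\sigma_j\le C$ and $|\Lambda_j|\le CR_1\sqrt{n_0/d(n_0)}$.*

By (3.1), this improves the remainder $\sqrt{n_0}\{s_0\lambda_w\lambda_\delta+\lambda_\delta C_\Sigma h+(C_\Sigma h)^2\}$ of LJG.

### 3.2 A feasible statistic

Partition the target times into consecutive intervals $I_b$ with lengths in $[l,2l)$, where $l\to\infty$ and $l\le\sqrt{n_0}$. With $e=y^{(0)}-X^{(0)}\widehat\beta$, use the block estimator (cf. Carlstein, 1986)
$$\widehat\sigma_j^2=\frac1{n_0}\sum_b\Big(\sum_{t\in I_b}f_te_t\Big)^2 .$$

**Theorem 3.** *Under the conditions of Theorem 2, if $R_1\sqrt{n_0/d(n_0)}\to0$, then*
$$\sqrt{n_0}(\widehat\beta_j^{\rm db}-\beta_j^*)/\widehat\sigma_j\xrightarrow{D}N(0,1).$$

In case (i), $d(n_0)=n_0/\log p$ for $p$ up to $n_0^{\min(\iota/2,\,1+\iota\alpha)}$, apart from logarithms. In that range the requirement becomes
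$$s_0\log p/\sqrt{n_{\mathcal A}}+h\sqrt{\log p}\to0.$$
By comparison, the requirement of LJG forces $h=o(n_0^{-1/4})$.

## 4. Lower bounds

Fix $\iota>2$ and $\alpha>0$. Let $\mathcal P$ be the class of models of Section 2.1 with given $s_0$ and $h$ that satisfy the following:

- Condition 2 holds and all sources belong to $\mathcal A_h$.
- The errors are i.i.d. $N(0,1)$.
- The covariance eigenvalues lie in $[1/4,4]$.
- $\|x\|_{\iota,\alpha}\le G_0$, for a large constant $G_0=G_0(\iota,\alpha)$.

Define
$$d^+(n)=\Big\lceil\big\{n^{\alpha+1/2}p^{-1/\iota}(\log p)^{2\alpha+2}\big\}^{1/\kappa}\Big\rceil ,$$
which equals $1\vee D(n)^{1/\kappa}$ up to a power of $\log p$.

**Theorem 4.** *Let $p$ be sufficiently large and $s_0\le p/2$. The infima below are over all estimators.*

*(a) If $M=1$, $h=0$ and $s_0>d^+(n_1)$, then*
$$\inf_{\widetilde\beta}\sup_{\mathcal P}\mathbb P\Big(|\widetilde\beta-\beta^*|_1\ge\tfrac1{10}\sqrt{s_0/n_0}\Big)\ge\tfrac25.$$

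*(b) If $s_0>d^+(n_0)$, then for all $h>0$ and all auxiliary sample sizes,*
$$\inf_{\widetilde\beta_1}\sup_{\mathcal P}\mathbb P\Big(|\widetilde\beta_1-\beta_1^*|\ge\frac{h}{4\sqrt{d^+(n_0)}}\Big)\ge\tfrac25.$$

The error in (a) is of larger order than $R_1$ whenever $n_0s_0\log p=o(n_1)$. Hence the restriction $s_0\lesssim D(n_{\mathcal A})^{1/\kappa}$ in Theorem 1(b) is necessary up to logarithms, for every $\iota$ and $\alpha$.

Part (b) shows that, when $s_0>d^+(n_0)$, uniform root-$n_0$ inference requires $h\lesssim\sqrt{d^+(n_0)/n_0}$. For $\alpha\le\kappa$, this matches up to logarithms the restriction on $h$ that dependence contributes to Theorem 3.

## 5. Conclusion

In this model, finite moments and polynomially decaying dependence do not slow the transfer learning rates. They restrict the admissible sparsity and dimension, and we have located that restriction up to logarithmic factors.

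Two questions remain open when $\alpha>1/2-1/\iota$ and $p$ exceeds roughly $n^{\iota/2}$. Step 1′ is combinatorial, and we do not know whether a convex method reaches $d^*$. We also do not know whether $d(n_0)$ can be replaced by $d^*(n_0)$ in Theorem 2.

## Supplementary Material

We may assume that $p$ exceeds a large constant, since otherwise the probability bounds are vacuous.

### S1. Auxiliary lemmas

A family $Y_1,\dots,Y_n$ is *read-$K$* if its members are functions of independent variables, each of which enters at most $K$ members. We use two published inequalities. The first is due to Finner (1992), and was applied to read-$K$ tail bounds by Gavinsky et al. (2015). For a real read-$K$ family,
$$\mathrm E\exp\Big(K^{-1}\sum_tY_t\Big)\le\prod_t(\mathrm Ee^{Y_t})^{1/K}. \tag{S1}$$
The second is due to Rio (2009). For martingale differences and $\iota\ge2$,
$$\Big\|\sum_iY_i\Big\|_\iota^2\le(\iota-1)\sum_i\|Y_i\|_\iota^2. \tag{S2}$$

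Our approximation orders the lags by their influence, rather than by their age.

**Lemma 1.** *Let $\|x\|_{\iota,\alpha}\le G$, with $\iota\ge2$ and $\alpha\ge0$. For $K=1,2,4,\dots$, choose nested sets $\mathcal L_K$ of $K$ lags with the largest $\phi_{i,\iota}$. Put*
$$x_t^{[K]}=\mathrm E(x_t\mid\eta_{t-i},\,i\in\mathcal L_K),\qquad z_t^{[K]}=x_t^{[K]}-x_t^{[K/2]},\qquad x_t^{[1/2]}=0.$$
*Both sequences are read-$K$. There are $a_K>0$ such that, for unit $v$ and $Y\in\{z_t^{[K]},\,x_t-x_t^{[K]}\}$,*
$$\|v^\top Y\|_2\le a_K,\qquad \|v^\top Y\|_\iota\le\sqrt\iota\,a_K,\qquad a_K\le CGK^{-\alpha-1/2},\qquad \sum_K\sqrt K\,a_K\le CG.$$
*Here $C$ depends only on $\alpha$.*

*Proof.* Let $\phi_1^*\ge\phi_2^*\ge\cdots$ be the decreasing rearrangement, and let $\tau_k^2=\sum_{i>k}\phi_i^{*2}$. Reveal the omitted innovations one at a time. The martingale increment at lag $i$ has $L^\iota$ norm at most $\phi_{i,\iota}$. So (S2) and Jensen's inequality give the first two bounds with $a_K=\tau_{\lfloor K/2\rfloor}+GK^{-1-\alpha}$.

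Since $\sum_{i>k}\phi_i^*\le G(k+1)^{-\alpha}$, monotonicity gives $\phi_k^*\le CGk^{-1-\alpha}$. The third bound follows from $\tau_k^2\le\phi_{k+1}^*\sum_{i>k}\phi_i^*$.

Finally, $\tau_K\le\sum_{K'\ge K}\sqrt{K'}\phi_{K'}^*$, where $K'$ is dyadic. Hence $\sum_K\sqrt K\tau_K\le C\sum_KK\phi_K^*\le CG$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be identically distributed and read-$K$, with average $\bar Y$.*

*(a) If $0\le Y_t\le T$ and $\mathrm EY_t=\mu$, each of the bounds $\bar Y\le2\mu+TKu/n$ and $\bar Y\ge\mu/2-TKu/n$ holds with probability at least $1-e^{-u}$.*

*(b) If $\|Y_t\|_\iota\le A$ and $1\le r<\iota$, then $\mathrm E(\langle Y\rangle_r^r-2A^r)_+\le2A^r(K/n)^{1-r/\iota}$.*

*Proof.* For (a), apply (S1) to $\pm Y_t/T$, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

For (b), split according to whether $|Y_t|\le T=A(n/K)^{1/\iota}$. Integrating (a) bounds the expected excess of the bounded part by $T^rK/n$. The other part has mean at most $A^\iota T^{r-\iota}$. ∎

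**Lemma 3.** *Consider one study of length $n$.*

*(a) For deterministic $u$ and $S$, with probability at least $1-Cn^{-c}$,*
$$\langle Xu\rangle_2\le C|u|_2,\qquad |u|_\omega\le C|u|_1,\qquad \sum_{j\in S}\omega_j^2\le C|S|.$$

*(b) With probability at least $1-C\pi_n$, we have $|X_j^\top\epsilon|/n\le C\omega_j\bar n^{-1/2}$ for all $j$.*

*Proof.* (a) In case (ii), fix any $\iota>r$. For unit $v$, apply Lemma 2(b) to $v^\top x_t^{[K]}$ with $K\asymp\sqrt n$, and Lemma 1 to the remainder. This gives $\mathrm E(\langle Xv\rangle_r-C)_+^r\le Cn^{-c}$. Apply Markov's inequality to this excess, to $\sum_j|u_j|(\omega_j-C)_+$, and to $\sum_{j\in S}(\omega_j-C)_+^2$.

(b) By Condition 2, we may treat the $2p$ vectors $b=\pm X_j/\omega_j$ as deterministic. They satisfy $\langle b\rangle_r\le1$. Let $q'=2r/(r-2)<q$. Apply Lemma 1 to $\epsilon$, obtaining layers $z^{[K]}$, and put $A_K=\sqrt q\,a_K$.

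Fix a dyadic $K_*$. By Lemma 2(b) and Chebyshev's inequality,
$$\langle z^{[K]}\rangle_{q'}^2\le3A_K^2\quad(K\le K_*),\qquad \langle\epsilon-\epsilon^{[K_*]}\rangle_2\le\bar n^{-1/2}, \tag{S3}$$
except with probability $C(K_*/n)^{1-q'/q}+\bar na_{K_*}^2$. Take the least $K_*\in\{1,2,4,\dots\}$ that is at least $n/\sqrt{\log p}$, or at least $n^{1/(1+\alpha_e)}$ when $\alpha_e>0$. The exceptional probability is then at most $C\pi_n$.

Let $\theta_K=(K/\bar n)^{1/2}/A_K$ and $Y_t=\theta_Kb_tz_t^{[K]}$. Define
$$\Gamma_K=\max_b\frac1K\sum_t\Big\{Y_t-\frac{Y_t^2+\mathrm EY_t^2}2\Big\}.$$
The inequality $e^{y-y^2/2}\le1+y+y^2/2$, standard in self-normalisation, and (S1) give $\mathrm Ee^{\Gamma_K}\le2p$. On (S3), Hölder's inequality gives $n^{-1}\sum_t(Y_t^2+\mathrm EY_t^2)\le4\theta_K^2A_K^2$. Therefore
$$n^{-1}b^\top z^{[K]}\le\bar n^{-1/2}\sqrt K A_K\,(2+\Gamma_K/\log p).$$

Let $\Gamma$ be the average of the $\Gamma_K$, $K\le K_*$, with weights proportional to $\sqrt KA_K$. By convexity $\mathrm Ee^\Gamma\le2p$, so $\Gamma\le4\log p$ except with probability $2p^{-3}$. Sum over $K$ using $\sum_K\sqrt KA_K\le C$, and bound the remainder by (S3) and the Cauchy–Schwarz inequality. ∎

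### S2. Bounds for the design

The next lemma uses Maurey's sampling method, with a number of sampled vectors adapted to the layer.

**Lemma 4.** *Let the rows of $Z\in\mathbb R^{n\times p}$ be identically distributed and read-$K$, with $\|v^\top z_t\|_2\le a|v|_2$. Let $1\le s\le p$. With probability at least $1-2p^{-3}$, the following holds for all $|S|\le s$, all $v$ supported in $S$ with $|v|_2\le1$, and all decompositions $Z=Z'+Z''$:*
$$\Psi(Zv)\le2a+C(KB^2/\bar n)^{1/3}+2\sum_j|v_j|\langle Z_j''\rangle_1,\qquad B^2=sa^2+\sum_{j\in S}\langle Z_j'\rangle_2^2.$$

*Proof.* Call $be_j$ an atom if $b$ is an integer with $|b|\le3p$, where $e_j$ is a coordinate vector. There are at most $p^3$ atoms. Apply Lemma 2(a) with $u=6k\log p$ and take a union bound. With the stated probability, for every $k\ge1$ and every average $\tilde v$ of $k$ atoms,
$$\Psi(Z\tilde v)\le2a|\tilde v|_2+6kK/\bar n.$$

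Given $v$, let $b_j=\lceil2/(|v_j|+s^{-1/2})\rceil$. Then $b_j\le3p$, $|v_j|b_j\le3$ and $\sum_j|v_j|/b_j\le1$. Draw the atom $\operatorname{sign}(v_j)b_je_j$ with probability $|v_j|/b_j$, and draw zero otherwise. The average $\tilde v$ of $k$ independent draws satisfies
$$\mathrm E\tilde v=v,\qquad \mathrm E|\tilde v_j|=|v_j|,\qquad \mathrm E|\tilde v|_2^2\le1+3s/k,\qquad \mathrm E\langle Z'(\tilde v-v)\rangle_2^2\le3B^2/k.$$
Subadditivity now gives
$$\Psi(Zv)\le2a+CB/\sqrt k+6kK/\bar n+2\sum_j|v_j|\langle Z_j''\rangle_1.$$
If $B\ge K/\bar n$, take $k=\lceil(B\bar n/K)^{2/3}\rceil$. Otherwise use directly $\Psi(Z'v)\le B\le(KB^2/\bar n)^{1/3}$. ∎

**Lemma 5.** *For one study of length $n$, each statement below holds with probability at least $1-C/\log p$.*

*(a) For all $u\in\mathbb R^p$,*
$$|u|_2\le C_*\big\{\langle Xu\rangle_1+d(n)^{-1/2}|u|_\omega\big\}. \tag{S4}$$

*(b) In case (i), a given deterministic set of size at most $c\,d^*(n)$ is regular for $X$.*

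*Proof.* We first show that all sets of size at most $s$ are regular, provided $1\le s\le p\wedge c\,d(n)$. In case (i), apply Lemma 1 with $G=C$. In case (ii), apply it with $\iota=\log p$, $\alpha=0$ and $G=C(\log p)^\varrho$, and again write $\kappa=1/2-1/\iota$.

Let $K_0$ and $K_1$ be the largest powers of two not exceeding $\gamma\bar n/(28s)$ and $\bar n$, respectively. There are $J\le C\log p$ layers with $K_0<K\le K_1$. Also $\sum_{K\ge K_0}a_K\le CG\sqrt{s/\bar n}$, which is small when $c$ is small.

*The main part.* The $s$-sparse vectors of the unit ball have a $p^{-3}$-net of size at most $p^{5s}$. Apply Lemma 2(a) to $\Psi(X^{[K_0]}v)$ on this net, with $u=7s\log p$. The deviation term is at most $\gamma/4$, and $\mathrm E\Psi(X^{[K_0]}v)$ lies between $2c_0|v|_2-a_{K_0}$ and $C_0|v|_2/2$.

By Markov's inequality, $\sum_j\langle X_j^{[K_0]}\rangle_2^2\le p^3$ except with probability $Cp^{-2}$. Passing from the net to all vectors then costs $O(p^{-3/2})$. Thus, with probability at least $1-Cp^{-2}$,
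$$X^{[K_0]}\text{ satisfies (2.2) with }\gamma/2\text{ in place of }\gamma,\text{ for all }|S|\le s. \tag{S5}$$

*The layers.* Put $p'=p\log^2p$, and truncate layer $K$ at $T=\sqrt\iota\,a_K\{p'\bar n/(sK)\}^{1/\iota}$. By Lemma 2(a), except with probability $p^{-3}$, entries of size at most $T$ contribute at most $2a_K^2+4T^2K/\bar n$ to each $\langle Z_j^{[K]}\rangle_2^2$. By Markov's inequality, except with probability $(\log p)^{-2}$, the larger entries of all columns together contribute at most
$$p'(\sqrt\iota\,a_K)^\iota T^{2-\iota}=sT^2K/\bar n.$$
Let $Q=\iota G^2p'^{\,2/\iota}s^{2\kappa}\bar n^{-1-2\alpha}$. In Lemma 4 with $Z''=0$, we then have
$$KB^2/\bar n\le3sKa_K^2/\bar n+CQ(K/\bar n)^{2(\kappa-\alpha)}.$$

*The remainder.* Let $R=X-X^{[K_1]}$. Except with probability $(\log p)^{-2}$, we have $\sum_j\langle R_j\rangle_2^\iota\le p'(\sqrt\iota\,a_{K_1})^\iota$. Hölder's inequality then gives $\sum_{j\in S}\langle R_j\rangle_2^2\le CQ$ for all $|S|\le s$.

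Combining these bounds, for all $s$-sparse $v$ in the unit ball,
$$\Psi\big((X-X^{[K_0]})v\big)\le C\sum_{K_0<K\le K_1}\Big\{a_K+\Big(\frac{sKa_K^2}{\bar n}\Big)^{1/3}+Q^{1/3}\Big(\frac K{\bar n}\Big)^{2(\kappa-\alpha)/3}\Big\}+C\sqrt Q. \tag{S6}$$

In case (i), the first two terms sum to at most $C(s/\bar n)^{1/3}$. Since $s^{\kappa\vee\alpha}\le D(n)$, we have $Qs^{2(\alpha-\kappa)_+}\le C(\log p)^{-4}$. As $\gamma/(28s)\le K/\bar n\le1$, the remaining terms sum to $O((\log p)^{-1/3})$.

In case (ii), Hölder's inequality and Lemma 1 bound the sum of the second terms by $C(JG^2s/\bar n)^{1/3}\le C\{s/d(n)\}^{1/3}$. The third terms form a geometric series, and $Q\le Cs/d(n)$.

In both cases (S6) is at most $\gamma/2$. With (S5), this proves regularity.

*Proof of (a).* We extend to all vectors as in Oliveira (2016) and Lecué and Mendelson (2017). If $c\,d(n)<1$, then (S4) follows from $|u|_2\le|u|_\omega$. Otherwise take $s=p\wedge\lfloor c\,d(n)\rfloor$. Regularity gives $|v|_2\le C\langle Xv\rangle_1$ for all $s$-sparse $v$, which settles the case $s=p$.

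If $s<p$, draw $\operatorname{sign}(u_j)|u|_\omega e_j/\omega_j$ with probability $\omega_j|u_j|/|u|_\omega$. Let $\tilde u$ be the average of $s$ independent draws. Since $\mathrm E\tilde u=u$ and $\langle X_j\rangle_2\le\omega_j$,
$$|u|_2\le\mathrm E|\tilde u|_2\le C\,\mathrm E\langle X\tilde u\rangle_1\le C\langle Xu\rangle_1+C|u|_\omega/\sqrt s.$$

*Proof of (b).* Repeat the regularity argument using only the $s$ given columns, so that $p'=s\log^2p$. Besides $s\le c\bar n$, it suffices that $s^{(\kappa\vee\alpha)+1/\iota}(\log p)^3\le\bar n^{\alpha+1/2}$. This holds for large $p$, because $(\kappa\vee\alpha)+1/\iota<\alpha+1/2$ and because $d^*(n)\ge1$ forces $\bar n^{\alpha+1/2}\ge p^{1/\iota}$. ∎

When $s$ lies between $d(n)$ and $d^*(n)$, some columns may behave badly over short periods. The next lemma shows that no column does so in many blocks.

**Lemma 6.** *In case (i), there is $L_0=L_0(\iota,\alpha)$ with the following property. Fix $L$, form the blocks of Step 1′, and let $1\le s\le p\wedge c\,d^*(N)$. With probability at least $1-C/\log p$, there are column sets $\mathcal G_1,\dots,\mathcal G_L$ such that:*

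- *each column is missing from at most $L_0$ of them;*
- *every subset of $\mathcal G_b$ of size at most $s$ is regular for $X_{(b)}$.*

*Proof.* Work in block $b$, and define $K_0,K_1$ with $m$ in place of $n$. Note that $d^*(m)\asymp d^*(N)$, and that (S5) holds as before.

For $K_0<K\le K_1$, let $Z'$ be the layer clipped to $[-T_K,T_K]$, where $T_K=\bar m/(K\sqrt s\log^2p)$. Lemma 2(a) gives
$$KB^2/\bar m\le3sKa_K^2/\bar m+4(\log p)^{-4}.$$
Summing Lemma 4 over the layers, we obtain, except with probability $Cp^{-2}$,
$$\Psi\big((X_{(b)}-X_{(b)}^{[K_0]})v\big)\le\gamma/4+2\sum_j|v_j|H_{jb} \tag{S7}$$
for all $s$-sparse $v$ in the unit ball. Here $H_{jb}$ is the average over the block of
$$W_{tj}=\sum_{K_0<K\le K_1}(|z_{tj}^{[K]}|-T_K)_++|x_{tj}-x_{tj}^{[K_1]}|.$$

We have $\mathrm EW_{tj}\le C\sum_Ka_K^\iota T_K^{1-\iota}+a_{K_1}$. Moreover,
$$\sqrt s\,a_K^2/T_K\le C\log^2p,\qquad a_K/T_K\le C\bar m^{-(\alpha\wedge1/2)}\log^2p,\qquad \sqrt s\,a_{K_1}\le C\bar m^{-\alpha}.$$
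Since $\bar m^{\alpha+1/2}\ge p^{1/\iota}$, it follows for large $p$ that $\sqrt s\,\mathrm EW_{tj}\le p^{-2c_1}$, where $c_1=c_1(\iota,\alpha)>0$.

Define
$$\widetilde H_{jb}=\mathrm E\{H_{jb}\mid\eta_i,\ (2b-2)m<i\le2bm\},\qquad \mathcal G_b=\{j:\widetilde H_{jb}\le\gamma/(16\sqrt s)\}.$$
For fixed $j$, the events $\{j\notin\mathcal G_b\}$ are independent, and each has probability at most $p^{-c_1}$. With $L_0=\lceil3/c_1\rceil$, the first assertion fails with probability at most $2^Lp^{-2}$.

Conditional expectations and 1-Lipschitz maps do not increase the dependence measure. So the measure of $W_{tj}$ at lag $i$ is at most $C(\log p)\phi_{i,\iota}$. Revealing the older innovations one at a time, (S2) gives
$$\|H_{jb}-\widetilde H_{jb}\|_\iota^2\le\frac{C\log^2p}{m^2}\sum_{i\le(2b-2)m}\Big(\sum_{t\text{ in block }b}\phi_{t-i,\iota}\Big)^2\le\frac{C\log^2p}{m}\,\Phi_{m,\iota}^2 .$$
By the Markov and Hölder inequalities, except with probability $1/\log p$, all the vectors $v$ in (S7) satisfy
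$$\sum_j|v_j||H_{jb}-\widetilde H_{jb}|\le Cs^\kappa(p\log p)^{1/\iota}(\log p)\,m^{-\alpha-1/2}\le\gamma/16.$$
If $v$ is also supported in $\mathcal G_b$, then $\sum_j|v_j|\widetilde H_{jb}\le\gamma/16$, so (S7) is at most $\gamma/2$. Combine this with (S5) and take a union bound over $b$. ∎

### S3. Proof of Theorem 1

Take $C_\lambda$ at least twice the constant in Lemma 3(b). Recall that $n_{\mathcal A}/M\le N\le n_{\mathcal A}$. Let $w=\beta^*-\delta$ be the coefficient of the chosen source, and let $S_0=\operatorname{supp}(\beta^*)$. We first show that
$$|\widehat w-w|_1\le CR_1,\qquad |\widehat w-w|_2\le CR_1/\sqrt{s_0}. \tag{S8}$$

*Step 1.* Let $X$ be the source design and $u=\widehat w-w$. The basic Lasso inequality and Lemma 3 give
$$\langle Xu\rangle_2^2+\lambda|u|_\omega\le4\lambda|u_{S_0}|_\omega+4\lambda|\delta|_\omega\le C\lambda\sqrt{s_0}|u|_2+C\lambda h.$$
Insert (S4) and use $s_0\le c\,d(N)$ to absorb the term in $|u|_\omega$. This yields $\langle Xu\rangle_2^2+\lambda|u|_\omega\le C\lambda R_1$. A second use of (S4) proves (S8).

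*Step 1′.* Apply Lemma 6 with $s=4s_0\wedge p$. Let $v$ be a unit vector supported in the union of two admissible sets. For some $b$, the part of $v$ outside $\mathcal G_b$ has norm at most $\sqrt{L_0/L}$. Split that part between the two admissible sets and apply the upper bound in (2.2) to each piece. Apply the lower bound to the part inside $\mathcal G_b$. For large $L$,
$$\Psi(X_{(b)}v)\ge c_0-(c_0+2C_0)\sqrt{L_0/L}-3\gamma\ge c_0/4.$$
Hence $\langle Xv\rangle_2\ge c$.

Let $S$ consist of $S_0$ and the positions of the $s_0$ largest $|\delta_j|$. By Lemmas 3(a) and 5(b), $S$ is admissible with the required probability. Also $|w-w_S|_1\le h$ and $|w-w_S|_2\le h/\sqrt{s_0}$. For $u=\widehat w-w_S$, optimality and Lemma 3 give
$$\langle Xu\rangle_2^2\le Chs_0^{-1/2}\langle Xu\rangle_2+C\lambda\sqrt{s_0}|u|_2.$$
Since $|u|_2\le C\langle Xu\rangle_2$ and $u$ is $4s_0$-sparse, (S8) follows.

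*Step 2.* By (S8), we can write
$$\beta^*-\widehat w=u'+u'',\qquad |u'|_2\le C\sqrt{s_0}\lambda,\qquad |u''|_1\le Ch.$$
Indeed, take $u''=\delta$ if $h\le s_0\lambda$, and $u'=0$ otherwise. Both vectors are independent of the target sample, so Lemma 3(a) applies to them conditionally.

Now let $X$ and $\omega$ refer to the target. For every $b$, optimality and Lemma 3(b) give
$$\langle X(\widehat\beta-\beta^*)\rangle_2^2+\lambda_0|\widehat\delta|_\omega\le\langle X(b-u'-u'')\rangle_2^2+3\lambda_0|b|_\omega.$$
The choice $b=u''$ bounds the right side by $C(s_0\lambda^2+\lambda_0h)$. The choice $b=0$ bounds it by $C(s_0\lambda^2+h^2)$. This proves the prediction bound. Since $\lambda\le\sqrt M\lambda_0$, it also gives
$$|\widehat\beta-\beta^*|_1\le|\widehat\beta-\beta^*|_\omega\le|\widehat\delta|_\omega+|u'+u''|_\omega\le CR_1. \tag{S9}$$
The $\ell_2$ bound follows from (S4) for the target. ∎

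### S4. Proofs of Theorems 2 and 3

Write $n=n_0$ and drop the target superscript. The compact convex set
$$\{n^{-1}X^\top f+g:\ |f|_\infty\le C_f,\ |g_i|\le C_f\omega_i/\sqrt{d(n)}\}$$
has support function $u\mapsto C_f\{\langle Xu\rangle_1+d(n)^{-1/2}|u|_\omega\}$. If $C_f\ge C_*$, then by (S4) this set contains the Euclidean unit ball. Hence (2.1) is feasible.

The constraint for $i=j$, together with $\omega_j\le C$ and large $d(n)$, gives $\langle f\rangle_2\ge c$. The spectral density of $\epsilon$ is bounded above by Condition 3 and below by Condition 4. Therefore $c\le\sigma_j\le C$. By definition,
$$\sqrt n(\widehat\beta_j^{\rm db}-\beta_j^*)=n^{-1/2}f^\top\epsilon+\sqrt n\,(e_j-n^{-1}X^\top f)^\top(\widehat\beta-\beta^*).$$
The last term is $\Lambda_j$, and its bound follows from (2.1) and (S9).

Since $f$ is independent of $\epsilon$, it suffices to treat arbitrary deterministic sequences with $|f|_\infty\le C_f$ and $\sigma_j\ge c$. We use the standard $m$-dependent approximation, with the intervals $I_b$ of Section 3.2 and $m=\lfloor\sqrt l\rfloor$. Let $\tilde\epsilon_t$ be the conditional mean of $\epsilon_t$ given its latest $m$ innovations.

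Decompose $\epsilon_t$ by revealing its innovations backwards in time. At each fixed lag, the increments are martingale differences in reversed time. So (S2) gives, for deterministic $g$,
$$\|g^\top\epsilon\|_q\vee\|g^\top\tilde\epsilon\|_q\le C|g|_2,\qquad \|g^\top(\epsilon-\tilde\epsilon)\|_2\le\Delta_{m,2}|g|_2.$$

Let $U_b=\sum_{t\in I_b}f_t\epsilon_t$. Define $U_b^\circ$ in the same way from $\tilde\epsilon$, omitting the first $m$ times of $I_b$. The $U_b^\circ$ are independent, $\|U_b^\circ\|_q\le C\sqrt l$, and
$$\frac1n\sum_b\mathrm E(U_b-U_b^\circ)^2+\frac1n\mathrm E\Big\{\sum_b(U_b-U_b^\circ)\Big\}^2\le C(\Delta_{m,2}^2+m/l)\to0.$$
Also $n^{-q/2}\sum_b\mathrm E|U_b^\circ|^q\le C(l/n)^{q/2-1}\to0$. This Lyapunov condition gives the central limit theorem for $n^{-1/2}\sum_bU_b^\circ$ and the weak law for $n^{-1}\sum_bU_b^{\circ2}$. Consequently $V_j\xrightarrow{D}N(0,1)$, which proves Theorem 2. It also follows that $\tilde\sigma^2:=n^{-1}\sum_bU_b^2=\sigma_j^2+o_{\mathbb P}(1)$.

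Finally, the Cauchy–Schwarz inequality gives
$$|\widehat\sigma_j-\tilde\sigma|^2\le Cl\langle X(\widehat\beta-\beta^*)\rangle_2^2=O_{\mathbb P}(lR_2).$$
Under the assumption of Theorem 3, $R_2\le CR_1/\sqrt{d(n)}=o(n^{-1/2})$. Since $l\le\sqrt n$, Slutsky's theorem completes the proof. ∎

### S5. Proof of Theorem 4

Fix $n$ and an integer $k$ with $d^+(n)\le k\le(p-1)/2$. We build a design in which a temporary correlation cannot be told apart from a permanent one over $n$ periods.

*A short list of sparse directions.* Let $g$ be the largest power of two with $2kg\le p-1$, and fix an even integer $\ell\ge\iota$. We use the classical polynomial construction of $\ell$-wise independent variables. Take the smallest field of characteristic two with at least $k\vee2g$ elements, and evaluate each polynomial of degree less than $\ell$ at $k$ fixed distinct points. Map the field, with fibres of equal size, onto the $2g$ signed coordinate vectors of $\mathbb R^g$. Concatenate the $k$ images and divide by $\sqrt k$.

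This gives $k$-sparse unit vectors $v_1,\dots,v_J\in\mathbb R^{kg}$, with $2\le J\le(2p)^\ell$. For a uniform index $I$ and $|u|_2\le1$, the variable $Y=\sqrt k\,u^\top v_I$ is a sum of centred $\ell$-wise independent terms. Thus $\mathrm EY^2\le1/g$, and $\mathrm EY^\ell\le C/g$ by Rosenthal's inequality. Since $|Y|^\iota\le Y^2+Y^\ell$,
$$\|u^\top v_I\|_2\le Cp^{-1/2},\qquad \|u^\top v_I\|_\iota\le Ck^{-\kappa}p^{-1/\iota}. \tag{S10}$$

*A slowly changing selector.* Let $\rho=c/\sqrt{\log p}$ and $m=\lceil Cn\log^2p\rceil$. For i.i.d. standard normal $\eta_{t\nu}$, define
$$Z_{t\nu}=\frac1{\sqrt m}\sum_{i=0}^{m-1}\eta_{t-i,\nu},\qquad \chi_{t\nu}=1\wedge\rho^{-1}\Big(Z_{t\nu}-\max_{\nu'\ne\nu}Z_{t\nu'}\Big)_+,\qquad 1\le\nu\le J.$$
Only $I_t=\arg\max_\nu Z_{t\nu}$ can have $\chi_{t\nu}>0$. Let $E$ be the event that $\chi_{t,I_1}=1$ for all $1\le t\le n$. We claim that $\mathbb P(E)\ge0.9$.

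The normal hazard rate at $y$ is at most $1+|y|$. Hence, for $2\rho\le1$,
$$\mathbb P(Z_{1\nu}>y+2\rho)\ge\{1-2\rho(|y|+2)\}\,\mathbb P(Z_{1\nu}>y).$$
Apply this conditionally at $y=\max_{\nu'\ne\nu}Z_{1\nu'}$ and sum over $\nu$. The lead at time 1 then exceeds $2\rho$ with probability at least $1-2\rho(\mathrm E|Z_1|_\infty+2)$, which is at least $0.95$ for small $c$.

For $t\le n$, each $Z_{t\nu}-Z_{1\nu}$ is a Gaussian random walk with variance at most $2n/m$. Some walk leaves $[-\rho/2,\rho/2]$ with probability at most $2Je^{-\rho^2m/(16n)}$, which is at most $0.05$ for large $C$. This proves the claim. By symmetry, $I_1$ is uniform given $E$.

*The design.* Let $\zeta_t\in\mathbb R$ and $z_t,z_t^*\in\mathbb R^{kg}$ be further independent standard normal innovations. For a fixed index $\mu$, define $x_t=(x_{t1},x_t^A,x_t^B)$ by
$$x_{t1}=\zeta_t+v_\mu^\top z_t,\qquad x_t^A=z_t,\qquad x_t^B=z_t^*+\sum_\nu\chi_{t\nu}v_\nu(\zeta_t-v_\nu^\top z_t^*). \tag{S11}$$
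Fill any remaining coordinates with independent standard normals.

This process is centred. Without the sum over $\nu$, its covariance eigenvalues lie in $[(3-\sqrt5)/2,(3+\sqrt5)/2]$. By (S10), the sum has $L^2$ norm $O(p^{-1/2})$ in every unit direction. The eigenvalues therefore lie in $[1/4,4]$.

Clearly $\phi_{0,\iota}\le C$, and $\phi_{i,\iota}=0$ for $i\ge m$. Resampling a lag $1\le i<m$ changes $Z_t$ to some $Z_t'$. This changes $\chi_{t\nu}$ by at most $2|Z_t-Z_t'|_\infty/\rho$, and only for the old and new maximisers. By permutation symmetry, each maximiser is uniform and independent of $|Z_t-Z_t'|_\infty$. The latter has $L^\iota$ norm at most $C\sqrt{\log p/m}$. By (S10),
$$\phi_{i,\iota}\le C(\log p)\,m^{-1/2}k^{-\kappa}p^{-1/\iota}.$$
Since $k\ge d^+(n)$, we conclude that
$$\|x\|_{\iota,\alpha}\le C+C(\log p)\,m^{\alpha+1/2}k^{-\kappa}p^{-1/\iota}\le G_0.$$

*Two mixtures.* Fix $\theta>0$.

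- Under $P_0$, draw $\mu$ uniformly and use the design (S11) with coefficient $\theta(0,v_\mu,0)$. Write $\nu=I_1$.
- Under $P_1$, exchange the roles of groups $A$ and $B$. Draw the fixed index $\nu$ uniformly and use the coefficient $\theta(1,0,-v_\nu)$. Write $\mu=I_1$.

Given $E$, the pair $(\mu,\nu)$ is uniform under both mixtures. Given also $(\mu,\nu)$, under both mixtures the vectors $(x_t^A,x_t^B)$, $t\le n$, are i.i.d. standard normal, and
$$x_{t1}=v_\mu^\top x_t^A+v_\nu^\top x_t^B,\qquad y_t=\theta v_\mu^\top x_t^A+\epsilon_t.$$
The mixtures can thus be coupled so that $(\mu,\nu)$ and all the data of this study agree with probability at least $0.9$.

*Part (a).* Use this construction for the source, with $n=n_1$, $k=s_0-1$ and $\theta=1/(10\sqrt{n_0})$. Give the target the same coefficient and an i.i.d. standard normal design. Given $(\mu,\nu)$, the two target laws have Kullback–Leibler divergence $3n_0\theta^2/2$. By Pinsker's inequality, the two laws of the full data are within total variation $0.2$.

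The two parameter sets are at $\ell_1$ distance $\theta(1+2\sqrt k)\ge2\theta\sqrt{s_0}$. Le Cam's testing argument gives (a).

*Part (b).* Use the construction for the target, with $n=n_0$, $k=d^+(n_0)$ and $\theta=h/(2\sqrt k)$. Give every source the coefficient zero and an i.i.d. standard normal design. All target coefficients are $s_0$-sparse with $\ell_1$ norm at most $h$, so all the models belong to $\mathcal P$. The mixtures are within total variation $0.1$, while $\beta_1^*$ equals $0$ under one and $\theta$ under the other. The same testing argument gives (b). ∎

## References

Armstrong, T. B., Kolesár, M., and Kwon, S. (2020). Bias-aware inference in regularized regression models. *arXiv:2012.14823*.

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society Series B*, 80:597–623.

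Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science*, 67:2964–2984.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics*, 43:1535–1567.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80:2369–2429.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *The Annals of Statistics*, 14:1171–1179.

Chernozhukov, V., Härdle, W. K., Huang, C., and Wang, W. (2021). Lasso-driven inference in time and space. *The Annals of Statistics*, 49:1702–1735.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability*, 20:1893–1901.

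Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47:99–108.

Halder, S. and Michailidis, G. (2022). Robust estimation of sparse, high dimensional time series with polynomial tails. *arXiv:2211.07558*.

Han, Y. and Tsay, R. S. (2020). High-dimensional linear regression for dependent data with applications to nowcasting. *Statistica Sinica*, 30:1797–1827.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. *arXiv:2404.01153*.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Kock, A. B., Pedersen, R. S., and Sørensen, J. R.-V. (2024). Data-driven tuning parameter selection for high-dimensional vector autoregressions. *arXiv:2403.06657*.

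Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19:881–904.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119:1274–1285.

Liu, Z., Jia, S., and Guo, X. (in press). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*. doi:10.5705/ss.202025.0335.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194. Extended version: *arXiv:1312.2903*.

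Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

Voltarelli, L. and Oliveira, R. I. (2026). Debiasing the Lasso under weaker tail assumptions. *arXiv:2608.04800*.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electronic Journal of Statistics*, 10:352–379.
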